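# The Square-Root Law Can Fail for Communication Through Jamming over Slotted ALOHA

Claude

*Autonomous unpublished manuscript*

### Abstract

This work asks how many bits can be sent in $T$ slots by jamming a buffered slotted ALOHA channel, if the jammer must escape every statistical test. There are $n\ge2$ legitimate users with attempt probability $p$ and Bernoulli arrival rate $\lambda<p(1-p)^{n-1}$. The jammer and her receiver share a secret key. An administrator knows $n,p,\lambda$, sees the outcome of each slot, and reads an address and a "more data" flag from each delivered packet.

For jamming patterns fixed in advance, the number of hidden bits is $\sqrt T$, up to logarithmic factors, if and only if $(1-\lambda)^{n-1}\le 1-p$. For two users the square-root law therefore fails at every load. An explicit exponent is shown to be achievable. It is optimal at any fixed load when $p$ is small, and in light traffic when $n(1-p)^{n-1}>1$. In light traffic the exponent is of order $\lambda$ even if the administrator reads no headers and the jammer adapts to the carrier. A jammer who can detect past collisions attains $\sqrt T$, up to logarithmic factors, at every load.

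## I. INTRODUCTION

In a slotted ALOHA system, a jammed packet looks like an ordinary collision. Bhadra, Bodas, Shakkottai and Vishwanath [1], following work on splitting algorithms in [2], studied a transmitter (Alice) who uses this fact to signal to a receiver (Bob). They regard Alice as undetected as long as the legitimate queues are stable, and they obtain positive rates. We ask what she can send if the system administrator examines the record of the channel.

The usual answer to such a question is the square-root law: of order $\sqrt T$ bits can be hidden in $T$ channel uses. It holds for Gaussian channels [3] and for non-degenerate discrete memoryless channels [4], [5]. In random access, [6] studies covert users who send their own packets, and [7] studies the detection of random reactive jamming under carrier sensing. Square-root laws for covert jobs in a queue are given in [8].

The closest result to ours is due to Jiang, Nain and Towsley [9]. They insert jobs into an M/M/1 queue at the ends of busy periods. For that policy, they show that the number of covert jobs changes from a square root to a smaller power when the inserted jobs are long. The cause is a likelihood ratio of infinite variance, an effect also familiar from the detection of sparse mixtures [10]. The same effect drives our results, although here each output symbol takes finitely many values and the heavy tail comes from the memory of the queues. Our upper bounds must also cover all codes in a class, including those that jam in bursts to conceal earlier jams.

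*A. Main Contributions*

Let

$$a=-\ln(1-\lambda),\quad b=-\ln(1-p),\quad \nu=(n-1)a,\quad \theta=\min\Big\{\frac12,\ \frac{\nu}{\nu+b}\Big\}. \tag{1}$$

The following statements hold up to powers of $\ln T$.

- Suppose that the jamming pattern is fixed in advance and the administrator reads headers. Then $T^\theta$ bits can be hidden (Theorem 1). The square-root law holds if $\nu\ge b$, and fails by a power of $T$ if $\nu<b$ (Theorem 4).
- In the same setting, $\theta$ is the optimal exponent under an explicit condition. The condition holds at any fixed load for small $p$, and at small loads if $n(1-p)^{n-1}>1$ (Theorem 5).
- Suppose that the administrator sees only idles, successes and collisions. As $\lambda\to0$, the exponent is of order $\lambda$, even if Alice adapts to the carrier (Theorem 6). For patterns fixed in advance and $n(1-p)^{n-1}>1$, it is $(1+o(1))\,n\lambda/b$ (Theorem 7).
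- If Alice can detect past collisions, the square-root law holds at every load (Theorems 2 and 3).

The exponent has a simple origin. A collision certifies that two users are backlogged. If Alice jams a lone user, the administrator waits for a second user to appear. The wait exceeds $\ell$ slots with probability about $e^{-\nu\ell}$. To produce the same record, an honest system must also keep a backlogged user silent, for a total probability of about $e^{-(\nu+b)\ell}$. The longest honest wait in $T$ slots is thus about $\ln T/(\nu+b)$, and an isolated jam exceeds it with probability about $T^{-\nu/(\nu+b)}$.

Section II gives the model. Section III presents coding strategies, and Section IV derives upper bounds. Section V treats an administrator who reads no headers.

## II. SYSTEM MODEL

Fix $n\ge2$ and $p\in(0,1)$. Write $\hat p=1-p$ and $\mu=p\hat p^{\,n-1}$. As in [1], the offered load is $\alpha=\lambda/\mu\in(0,1)$.

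The system is driven by independent bits $A_i(t)\sim\mathrm{Bernoulli}(\lambda)$ and $B_i(t)\sim\mathrm{Bernoulli}(p)$, denoted together by $\omega$. Let $Q_i(t)$ be the length of queue $i$ at the start of slot $t$, with $Q(1)=0$. User $i$ transmits if $Q_i(t)>0$ and $B_i(t)=1$. A slot is *active* if some user transmits, and *empty* if $Q(t)=0$.

Alice chooses $X_t\in\{0,1\}$, with $X_t=0$ for $t>T$. An active slot with $X_t=1$ is *jammed*. If exactly one user transmits and $X_t=0$, that user's oldest packet is delivered. Every other active slot is a collision. The arrivals $A_i(t)$ join the queues at the end of the slot. A jam is *effective* if exactly one user transmits in its slot.

We consider two records of the channel.

- $Y_t\in\{\text{idle},\text{success},\text{collision}\}$ is the outcome of slot $t$.
- $Z_t$ consists of $Y_t$ and, on a success, the sender $i$ and the *flag* $I\{Q_i(t)\ge2\}$.

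The message $W$ is uniform on $2^L$ values. Alice and Bob share a key $K$ of unrestricted length, and $W,K,\omega$ are independent. Bob decodes from $K$ and the sequence $Y$. There are three nested classes of jammers.

- *Codebook* (cb): $X_t$ is a function of $(W,K)$.
- *Carrier-sensing* (cs): $X_t$ may also depend on which earlier slots were active.
- *Collision-detecting* (cd): $X_t$ may also depend on $Y_1,\dots,Y_{t-1}$.

A jammer who reads one code symbol per active slot, as in [1], is carrier-sensing. The state-independent i.i.d. strategies of [1] can equally be run as codebook jammers.

Fix $\epsilon,\delta>0$ with $\epsilon+\delta<1$. A code is *$Z$-covert* if Bob errs with probability at most $\epsilon$, and the law of the entire sequence $Z$ is within total variation distance $\delta$ of its jam-free law. We define $Y$-covert codes likewise. Let $L^{\rm cb}_Z(T)$ be the largest $L$ among $Z$-covert codebook codes, and similarly for the other cases. Clearly $L_Z\le L_Y$ in each class.

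Throughout, $T$ is large and $r=\lceil\ln^2T\rceil$. The positive constants $c,C$ do not depend on $T$ or on the code. We write $f\preceq g$ if $f\le g\,(\ln T)^C$, and $f\simeq g$ if $f\preceq g\preceq f$. The unit vectors are $\mathbf e_1,\dots,\mathbf e_n$.

The next lemma is proved in the Appendix. Part (a) is the coupling of [1].

*Lemma 1:*

(a) For fixed $B$, the queue lengths are nondecreasing in the initial state, in $A$ and in $X$.

(b) There are $z>1$, $\gamma<1$ and $c_1>0$ such that $V(Q)=\sum_i z^{Q_i}$ satisfies $E[V(Q(t+1))\mid Q(t)]\le\gamma V(Q(t))+C$ without jamming. A jam-free system started from $Q$ has no empty slot among its first $w$ with probability at most $CV(Q)e^{-c_1w}$.

(c) A jam-free system started empty has no empty slot among $w$ given consecutive slots with probability at most $Ce^{-c_1w}$.

For fixed $n$ and $p$, the same constants serve for all $\alpha\le1/2$.

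We will often use the following consequence of (a). If a copy of the system is restarted from the empty state, it coincides with the original from the original's next empty slot onward.

Call slot $t\ge2$ *sure* if $A_1(t-1)=1$ and $B(t)=\mathbf e_1$. Slots are sure independently, each with probability $\lambda\mu$. In a sure slot user 1 transmits alone, whatever Alice has done.

## III. ACHIEVABLE THROUGHPUT FOR THE HIDDEN CHANNEL

*A. Codebook Jamming*

Form $J=\lfloor T/3r\rfloor$ consecutive blocks of $3r$ slots. Alice uses only slot $t_j=3rj-r$ of block $j$. The key selects each block independently with probability $2\rho$, and assigns each message an independent fair bit in each selected block. Alice sets $X_{t_j}$ to the bit of her message if block $j$ is selected, and to $0$ otherwise. Thus the $X_{t_j}$ are i.i.d. Bernoulli$(\rho)$.

*Theorem 1:* For all $n\ge2$ and $p,\alpha\in(0,1)$, we have $L^{\rm cb}_Z(T)\succeq T^{\theta}$.

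**Proof:** Choose $\rho$ so that $\rho J=J^\theta/r$.

*Decoding.* Bob discards a message if its bit is $1$ in a selected block where $t_j$ is a success. The true message is never discarded. Counting sure slots shows that there are at least $\lambda\mu\rho J/2$ such blocks with probability $1-o(1)$. A false message survives each of them independently with probability $1/2$. Hence $L=\lfloor\lambda\mu\rho J/4\rfloor$ bits are decoded with vanishing error.

*Explaining a jam.* We define a map $\Phi$ on the bits of a block, which makes a jam-free system reproduce the effect of a jam at $t=t_j$. Let $g_0=\lceil\theta\ln J/\nu\rceil$, which is less than $r/2$. Run a jam-free system from the empty state at the start of the block. If slot $t$ is not a success, $\Phi$ changes nothing. If it is a success of user $i$, there are two cases.

1. Another user is backlogged at $t$. Set $B_{i'}(t)=1$ for the least such user $i'$.
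2. No other user is backlogged. Let $t+G$, with $G\ge0$, be the first slot in which another user has an arrival, and let $i'$ be the least such user. If $G<g_0$, move this arrival to slot $t-1$, set $B_{i'}(t)=1$, and set $B_{i'}(t+1)=\dots=B_{i'}(t+G)=0$. If $G\ge g_0$, change nothing and say that $\Phi$ *fails*.

Obtain $\omega^*$ from $\omega$ by applying $\Phi$ to the blocks with $X_{t_j}=1$. Suppose that none of these applications fails, and that the jammed system has an empty slot before $t_j$ in every block. We claim that the jam-free system driven by $\omega^*$ has the same record $Z$ as the jammed system driven by $\omega$.

Assume inductively that the two systems enter a block in the same state. Because of the empty slot, the state at $t$ used to define $\Phi$ is the true state of the jammed system. If $\Phi$ changes nothing, the jam has no effect. In cases 1 and 2, both systems have a collision at $t$. In case 2, user $i'$ holds one extra packet and stays silent until the true arrival occurs, after which the states agree. This proves the claim.

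The probability of a failure is at most $\rho Je^{-\nu g_0}\le1/r$. A jammed slot multiplies $V$ by at most $z$, so by Lemma 1(b) the mean of $V$ is bounded at the starts of blocks. Hence some block lacks the required empty slot with probability at most $CJe^{-c_1r}=o(1)$.

*The law of $\omega^*$.* Let $P$ be the law of the bits of one block. Let $f$ be the density, with respect to $P$, of its image under $\Phi$. The unchanged strings and case 1 contribute at most $1+n/p$ to $f$.

Let $f_g$ be the contribution of case 2 with $G=g$. Its integral is at most $e^{-\nu g}$. A preimage is specified by $i'$ and the $g+1$ overwritten bits, and moving an arrival does not change the probability of a string. Therefore $f_g\le ne^{bg}/p$, and $\|f_g\|_2^2\le Ce^{(b-\nu)g}$. Since $(b-\nu)^+\theta/\nu=1-2\theta$,

$$\|f\|_2^2\le Cg_0^2\,e^{(b-\nu)^+g_0}\le CrJ^{1-2\theta}.$$

The blocks of $\omega^*$ are independent, each with density $1+\rho(f-1)$. The $\chi^2$ divergence of $\omega^*$ from $\omega$ is thus at most

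$$(1+\rho^2\|f\|_2^2)^J-1\le e^{C/r}-1\to0 .$$

So the total variation distance between the two laws of $Z$ tends to zero. ∎

*B. Jamming with Collision Detection*

*Theorem 2:* For all $n\ge2$ and $p,\alpha\in(0,1)$, we have $L^{\rm cd}_Z(T)\succeq\sqrt T$.

**Proof:** Use the same code with $\rho J=\sqrt J/r$, but let Alice and Bob skip block $j$ unless slot $t_j-1$ is a collision. Accordingly, let $\Phi$ change nothing unless its system has a collision in that slot. Two users are then backlogged at $t_j$, so case 2 never occurs and $f\le1+n/p$. Covertness follows as before.

For decoding, replace sure slots by the event that users 1 and 2 have arrivals at $t_j-2$, both attempt at $t_j-1$, and $B(t_j)=\mathbf e_1$. These events are independent across blocks and have constant probability. ∎

## IV. UPPER BOUNDS ON THE HIDDEN THROUGHPUT

Call a test *valid* if it raises an alarm with probability $o(1)$ on the jam-free system. Finitely many valid tests can be run together as one valid test.

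*Lemma 2:* Suppose that a valid test on $Z$ (or $Y$) satisfies

$$P(\text{more than $N$ effective jams and no alarm}\mid W,K)=o(1),$$

uniformly over a class of jammers. Then every $Z$-covert (or $Y$-covert) code in that class has $L\le N\log_2(T+1)+C$.

**Proof:** Covertness bounds the alarm probability by $\delta+o(1)$. Hence, with probability at least $1-\epsilon-\delta-o(1)$, Bob is correct and there are at most $N$ effective jams. Given $(K,\omega)$, the set of effective jams determines $Y$. So this event occurs for at most $(T+1)^N$ messages, and its probability is at most $(T+1)^N2^{-L}$. ∎

*A. Counting Collisions*

The following lemma is proved in the Appendix.

*Lemma 3:* In the jam-free system, let $F_t\in\{0,1\}$ be determined by the evolution from the last empty slot through slot $t$. With probability $1-o(1)$, every interval $I\subset[1,2T]$ satisfies

$$\Big|\sum_{t\in I}(F_t-EF_t)\Big|\le r^2\Big(1+\sum_{t\in I}EF_t\Big)^{1/2}.$$

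The *counting test* raises an alarm if the number of collisions in some interval $I\subset[1,2T]$ exceeds its jam-free mean by more than $2r^2\sqrt{|I|}$. It uses only $Y$, and it is valid by Lemma 3.

*Lemma 4:* There is an event $\mathcal G$, depending only on $\omega$ and of probability $1-o(1)$, on which the following holds for every jamming sequence that passes the counting test. Within $[1,2T]$:

(i) every interval of length $w$ has at most $r^3\sqrt w$ effective jams;

(ii) every interval of length $r^7$ without effective jams has an empty slot;

(iii) every interval of length $r^{21}$ has an empty slot.

**Proof:** By Lemma 1(a), each collision of the jam-free system is also a collision under jamming, and each effective jam is an additional collision. Let $\mathcal G$ require the conclusion of Lemma 3 for collisions. An interval then has at most $4r^2\sqrt w$ effective jams, which gives (i).

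Let $\mathcal G$ also require that, for each $i$ and each interval of length $w$, the number of arrivals to $i$ minus the number of slots with $B(t)=\mathbf e_i$ be at most $r-(\mu-\lambda)w/2$. This has probability $1-o(1)$ by Hoeffding's inequality. Looking back to the last slot with $Q_i=0$ gives

$$Q_i(t)\le\max_w\{1+r-(\mu-\lambda)w/2+r^3\sqrt w\}\le H:=\lceil Cr^6\rceil .$$

Finally, let $\mathcal G$ require that a jam-free system started from $(H,\dots,H)$ in any slot up to $2T$ have an empty slot among its first $r^7$. This has probability $1-o(1)$ by Lemma 1(b), and it gives (ii).

By (i), an interval of length $r^{21}$ contains $r^7$ consecutive slots without effective jams. This gives (iii). ∎

Lemmas 2 and 4(i), with Theorem 2, give the following.

*Theorem 3:* For all $n\ge2$ and $p,\alpha\in(0,1)$, we have $L^{\rm cd}_Z(T)\simeq L^{\rm cd}_Y(T)\simeq\sqrt T$. In particular, $L\preceq\sqrt T$ in every class. ∎

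*B. Episodes and Orphan Collisions*

Fix $(W,K)$ for a codebook jammer, so that $X$ is a deterministic codeword $x$. An *episode* is an interval in $[1,2T]$, of length at most $r^{24}$, on which $x$ begins with $r^7$ zeros, contains a one, and ends with $r^7$ zeros.

*Lemma 5:* Let $x$ have more than $N\ge r^{25}$ ones. Either there are at least $N/r^{24}$ disjoint episodes, or the counting test raises an alarm with probability $1-o(1)$, uniformly in $x$.

**Proof:** Suppose that some interval of length $w$ has more than $r^4\sqrt w$ ones. With probability $1-o(1)$, more than $r^3\sqrt w$ of them fall in sure slots, and Lemma 4(i) gives an alarm.

Otherwise, every interval of length $r^{23}$ contains $2r^7$ consecutive zeros. Such runs split the ones into clusters, each spanning fewer than $r^{23}$ slots. Discard the first cluster, and extend each of the others by $r^7$ slots on both sides. ∎

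The *local system* of an episode starts empty in its first slot and is jammed according to $x$. The local systems of disjoint episodes are independent. On $\mathcal G$, if the counting test is passed, the true system has an empty slot among the first $r^7$ and among the last $r^7$ slots of each episode. It coincides with the local system from the former slot onward.

Given $\kappa,\sigma>0$, the *score* of an interval is $\kappa$ times its number of collisions, minus $\sigma$ times its number of successes. Call $(\kappa,\sigma)$ *admissible* if

$$\hat p^{\,k}+(1-\hat p^{\,k}-kp\hat p^{\,k-1})\,e^{\kappa}+p\hat p^{\,k-1}e^{-\sigma}\le\hat p\qquad(2\le k\le n). \tag{2}$$

Put $D=\kappa+\sigma+1$ and

$$\ell=\Big\lceil\frac{\ln T+(2n+1)\ln\ln T}{\nu+b}\Big\rceil .$$

A collision in slot $u\le T$ is an *orphan* if, for some user $i$ and some $v\in\{0,\dots,\ell\}$:

- (O1) No user other than $i$ delivers in $(u,u+\ell]$, and there is no collision in $(u+v,u+\ell]$.
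- (O2) The score of $(u,u+v]$ is at least $\nu v-D$.
- (O3) Either $v=\ell$, or each user other than $i$ delivers a packet with flag $0$ in the $n-1$ slots $u+\ell+2,\dots,u+\ell+n$.

The orphan is *simple* if $v=0$. Simple orphans do not involve $(\kappa,\sigma)$.

*Lemma 6:* The test that raises an alarm at a simple orphan is valid. If $(\kappa,\sigma)$ is admissible, so is the test that raises an alarm at any orphan.

**Proof:** Fix $u,i,v$. Condition on all arrivals and on the past through slot $u$, with a collision at $u$. Some user $j\ne i$ is backlogged, and remains so until it delivers. Give the slots of $(u,u+\ell]$ the following weights.

| | idle | collision | delivery by $i$ | other delivery |
|---|---|---|---|---|
| $t\le u+v$ | $1$ | $e^\kappa$ | $e^{-\sigma}$ | $0$ |
| $t>u+v$ | $1$ | $0$ | $1$ | $0$ |

As long as the product of the weights is nonzero, the next weight has conditional mean at most $\hat p$. For $t>u+v$, this is because a nonzero weight needs $B_j(t)=0$. For $t\le u+v$, it follows from (2) when $k\ge2$ users are backlogged, and it is immediate when $j$ alone is backlogged.

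Under (O1) and (O2) the product is at least $e^{\nu v-D}$. So these two conditions have conditional probability at most $Ce^{-\nu v-b\ell}$.

If $v<\ell$, then (O1) and (O3) force each user other than $i$ to have at most two arrivals in $(u,u+\ell]$. This event of the arrivals has probability at most $C\ell^{2(n-1)}e^{-\nu\ell}$. Summing over $u,i,v$ bounds the alarm probability by $CT\ell^{2n}e^{-(\nu+b)\ell}=o(1)$. ∎

Any prescribed values of the bits of one slot occur with probability at least $c_0=(\lambda(1-\lambda)p\hat p)^n$. Suppose that queues $2,\dots,n$ are empty at $u+\ell+1$ and that jamming has ended. Then (O3) holds for $i=1$ with probability at least $c_0^n$: give each of these users one arrival in slot $u+\ell+1$ and none after it, and let them transmit alone in turn.

*C. The Threshold*

Alice can try to avoid orphans by building up the queues before she stops jamming. We show that this also betrays her.

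*Theorem 4:* Let $n\ge2$ and $p,\alpha\in(0,1)$. If $(1-\lambda)^{n-1}\le1-p$, then $L^{\rm cb}_Z(T)\simeq\sqrt T$. Otherwise there is $\eta>0$ such that $L^{\rm cb}_Z(T)\preceq T^{1/2-\eta}$. For $n=2$, the second case always holds.

**Proof:** The first claim follows from Theorems 1 and 3, and the last from $\lambda<p$. So suppose that $\nu<b$. Then $\theta<1/2$ and $e^{-\nu\ell}\simeq T^{-\theta}$.

Let $h=\lceil\xi\ln T\rceil$ and $w=\lceil2(n+2)h/\lambda\rceil$. Take $\xi>0$ so small that $c_1\xi<1$ and $c_0^w\ge T^{-(1/4-\theta/2)}$. Fix $0<\eta<\min\{1/4-\theta/2,\ c_1\xi/2\}$ and put $N=T^{1/2-\eta}$. By Lemmas 2 and 5, it suffices to detect every codeword that has $N/r^{24}$ disjoint episodes.

In an episode, let $k$ be the position of the last one. Call the episode *heavy* if, with probability at least $1/2$, some queue of its local system exceeds $h$ by slot $k$.

*Case 1: at least half of the episodes are not heavy.* In such an episode, $x$ has at least $nh$ zeros in $[k-w,k)$. Otherwise $Q_1(k)$ would be at least a $\mathrm{Binomial}(w,\lambda)$ variable minus $nh$, and the episode would be heavy.

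With probability at least $1/2$, all local queues are at most $h$ at slot $k-w$. Prescribe the bits in $[k-w,k)$ so that users $2,\dots,n$ have no arrivals and are drained in the slots with $x_t=0$, and so that $A_1(k-1)=1$. Let user 1 transmit at $k$. Let the other users have no arrivals in $[k,k+\ell]$, and then force (O3). Slot $k$ is now a simple orphan. The probability of all this is at least

$$c\,c_0^we^{-\nu\ell}\succeq T^{-1/4-\theta/2}.$$

By independence and the choice of $\eta$, some local system has a simple orphan with probability $1-o(1)$. On $\mathcal G$, the counting test or the orphan test then raises an alarm.

*Case 2: at least half of the episodes are heavy.* Call a packet *marked* if it and the previous $h-1$ packets of its user all carry flag $1$. Let $U$ be the number of marked packets delivered by slot $2T$, and let $U^0$ be its jam-free value.

When a marked packet is delivered, its queue has been nonempty since the first of these $h$ deliveries. Thus Lemma 3 applies, and Lemma 1(c) gives $EU^0\le CT^{1-c_1\xi}$. With probability $1-o(1)$,

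$$|U^0-EU^0|\le\Delta:=r^2\sqrt{1+EU^0}\preceq T^{1/2-c_1\xi/2}.$$

Hence the test that raises an alarm when $U>EU^0+\Delta$ is valid.

Work on $\mathcal G$, with the counting test passed. By Lemma 1(a), no packet leaves earlier under jamming. A packet has flag $1$ exactly when its successor arrives before its delivery slot. So each packet marked without jamming is also marked with jamming. Both systems have delivered the same packets by slot $2T$, because the jammed system has an empty slot in $(T,2T]$.

In a heavy episode, consider the event that both of the following occur:

- a queue of the local system exceeds $h$ by slot $k$;
- the jam-free version of the local system never has $h$ consecutive nonempty slots in the episode.

Its probability is at least $1/2-Cr^{24}e^{-c_1h}\ge1/3$.

On this event the long queue occurs after the first $r^7$ slots, since the two local versions agree during those slots. It is therefore a true queue, and its $h$-th packet is marked. That packet arrives and leaves between the two empty slots of the true system noted after Lemma 5. In this stretch the jam-free system coincides with its local version, so the packet is not marked without jamming.

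By independence, $U\ge U^0+N/(8r^{24})$ outside an event of probability $o(1)$. Since $N/r^{24}\gg\Delta$, the test raises an alarm. ∎

*D. The Exact Exponent*

*Theorem 5:* Suppose that some admissible $(\kappa,\sigma)$ satisfies

$$\frac{\kappa p\lambda(1-\alpha)^2\ln2}{a+\alpha b}>\sigma\lambda+\nu. \tag{3}$$

Then $L^{\rm cb}_Z(T)\simeq T^\theta$. Such a pair exists in each of the following cases:

(a) $n$ and $p$ are fixed with $n\hat p^{\,n-1}>1$ (for example, $p<1/n$), and $\alpha$ is small enough;

(b) $n$ and $\alpha\in(0,1)$ are fixed, and $p$ is small enough.

**Proof:** By Theorems 1 and 3, only the upper bound for $\nu<b$ remains. We show that the local system of *every* episode has an orphan with probability $\succeq T^{-\theta}$. Lemmas 2, 5 and 6 then give the bound, on taking $N=T^\theta(\ln T)^C$ with $C$ large.

By (3), we can fix $q\in(0,1-\alpha)$ such that

$$\frac{\kappa p\lambda q^2\ln2}{a+(1-q)b}\ge\sigma\lambda+\nu. \tag{4}$$

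Let $k$ be the position of the last one in the episode. Choose $u\le k$ in the episode to maximize $\sum_{t=u}^k(x_t-q)$. Then $x_u=1$. The fraction of ones is at most $q$ on every interval $[j,u)$ of the episode, and at least $q$ on every interval $[u,j]$ with $j\le k$.

*Step 1: $P(Q(u)=\mathbf e_1)\ge c$.* For a constant $d$, require that there be no arrivals in $[u-d,u-2]$ and that $A(u-1)=\mathbf e_1$. Suppose that $Q_i(u-1)>0$ nevertheless, and let $u-w$ be the last earlier slot with $Q_i=0$. Then $w>d$. The arrivals to $i$ in $[u-w,u-d)$ must outnumber the slots of $(u-w,u-2]$ that have $x_t=0$ and $B(t)=\mathbf e_i$.

These two counts have means at most $\lambda w$ and at least $\mu((1-q)w-2)$, respectively. Since $(1-q)\mu>\lambda$, Hoeffding's inequality bounds the probability by $Ce^{-cw}$. For large $d$, the sum over $i$ and $w>d$ is at most $1/2$. This proves Step 1.

*Step 2: the score.* Condition on $Q(u)=\mathbf e_1$, on $B_1(u)=1$, and on no arrivals to users $2,\dots,n$ in $[u,u+\ell]$. This event has probability at least $ce^{-\nu\ell}$. Slot $u$ is a collision, and (O1) holds with $i=1$ and $v=\min\{k-u,\ell\}$.

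Let $y_t$ be the conditional probability that $Q_1(t)>0$. Then $y_u=1$ and $y_t\ge\lambda$. For $u\le t\le u+v$,

$$y_{t+1}\ge\lambda+y_te^{-a-b(1-x_t)}\ge y_t\,e^{-a-b(1-x_t)}\,(1+\lambda/y_t).$$

Take logarithms, use $\ln(1+s)\ge s\ln2$ on $[0,1]$, and sum over $t$. Since $y_{u+v+1}\le1$,

$$\sum_{t=u}^{u+v}\frac1{y_t}\le\frac{(v+1)(a+(1-q)b)}{\lambda\ln2}.$$

The Cauchy–Schwarz inequality now gives

$$\sum_{t=u}^{u+v}x_ty_t\ge\frac{(\sum_t x_t)^2}{\sum_t1/y_t}\ge\frac{(v+1)\lambda q^2\ln2}{a+(1-q)b}.$$

The mean number of collisions in $(u,u+v]$ is $p\,(\sum_{t=u}^{u+v}x_ty_t-1)$. The mean number of successes is at most $1+\lambda v$. By (4), the mean score is at least $\nu v-D+1$. The score never exceeds $\kappa\ell$, so (O2) holds with probability at least $1/(\kappa\ell+D)$.

*Step 3: completion.* If $v<\ell$, the episode has no jams after $u+v$, and we force (O3) at constant cost. Thus $u$ is an orphan with probability at least $ce^{-\nu\ell}/\ell\succeq T^{-\theta}$, as required.

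It remains to verify the two cases. In (a), the function $\ln k+(k-1)\ln\hat p$ is concave, zero at $k=1$ and positive at $k=n$. Hence $1-kp\hat p^{\,k-1}<\hat p$ for $2\le k\le n$, and (2) holds for small $\kappa$ and large $\sigma$. Divide (3) by $\lambda$ and let $\alpha\to0$. The left side diverges, while the right side tends to $\sigma+n-1$.

In (b), take $\sigma=\ln2$ and $e^\kappa=\hat p/(n(n-1)p)$. The three terms in (2) are at most $\hat p^2$, $p\hat p/2$ and $p\hat p/2$, so (2) holds. As $p\to0$, we have $\kappa\to\infty$, $p/(a+\alpha b)\to1/(2\alpha)$ and $\nu/\lambda\to n-1$. So (3) holds for small $p$. ∎

Remark: As $p\to0$ at a fixed load, the optimal exponent tends to $\min\{1/2,\ (n-1)\alpha/(1+(n-1)\alpha)\}$. For two users this is $\alpha/(1+\alpha)$.

## V. HIDDEN CHANNELS WITHOUT PACKET HEADERS

The administrator now sees only $Y$, which is exactly what Bob sees. The *silence test* of length $\ell'$ raises an alarm if a collision in a slot $t\le T$ is followed by $\ell'$ slots that contain at most one success.

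In the jam-free system, the queues cannot all empty between a collision and the second success after it. If every nonempty state has success probability at least $\mu'$, the probability of a false alarm is therefore at most

$$T(1+\ell')(1-\mu')^{\ell'-1}. \tag{5}$$

We can always take $\mu'=\mu$. If $n\hat p^{\,n-1}>1$, we can take $\mu'=p$.

*A. Carrier-Sensing Jammers*

*Theorem 6:* For every $n\ge2$ and $p\in(0,1)$ there is a constant $C_*$ such that, for all $\alpha\le1/2$,

$$T^{\theta}\preceq L^{\rm cs}_Y(T)\preceq T^{C_*\lambda}.$$

Both exponents are of order $\lambda$ as $\lambda\to0$.

**Proof:** The lower bound follows from Theorem 1. For the upper bound, use the counting test and the silence test with $\ell'=\lceil2\ln T/\mu\rceil$. Let $m=\lceil2\ln T/c_1\rceil$, and fix $(W,K)$.

A *busy period* is a maximal run of nonempty slots. It starts with at most one packet per queue and evolves jam-free until its first jam. By Lemma 1(b), with probability $1-o(1)$, every busy period that contains a jam has one in its first $m$ slots.

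Consider one busy period, and number its slots $1,2,\dots$. Condition on its starting time and on the past, but not on which users received the opening arrivals. The event that its first jam is at slot $t\le m$ is a disjoint union of events of the form

$$\mathcal E=\{\text{the jam-free system is nonempty in slots }1,\dots,t\text{ and has a given set of active slots there}\},$$

where slot $t$ is active. We claim that

$$P(\mathcal E,\ \text{exactly one packet is present at }t)\ge c\,e^{-nam}P(\mathcal E). \tag{6}$$

First suppose that at least $n$ active slots precede $t$. Let $u_1<\dots<u_n$ be the last $n$ of them. Put $u_{n+1}=t$ and $g_j=u_{j+1}-u_j-1$. Fix the set $S$ of users backlogged at $u_1$.

For the part of $\mathcal E$ before $u_1$, delete the arrivals of all packets waiting behind the head of a queue at $u_1$. This changes no set of backlogged users up to $u_1$, and hence no activity. The preimages of a resulting string differ from it only in a fixed set of at most $nu_1$ arrival bits, which are zero in that string. So, given this part of $\mathcal E$ and $S$, each user in $S$ has exactly one packet with probability at least $e^{-nau_1}$.

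On $\mathcal E$, at least $k_j=\max\{|S|-j,1\}$ users are backlogged between $u_j$ and $u_{j+1}$. From any state with backlogged set $S$, the remaining part of $\mathcal E$ therefore has probability at most

$$\Pi=\prod_{j=1}^n\hat p^{\,k_jg_j}.$$

From the state with one packet per user in $S$, consider the following evolution. One user transmits alone in each slot $u_j$, and the other slots are idle. There are no arrivals, except that the departure of the only remaining packet is accompanied by one arrival. This evolution realizes $\mathcal E$ with one packet at $t$, and has probability at least $(\lambda\mu)^{n+1}e^{-na(t-u_1)}\Pi$. Summing over $S$ proves (6) in this case.

Now suppose that fewer than $n$ active slots precede $t$, and let $g$ be the number of idle slots. Then $P(\mathcal E)\le\hat p^{\,g}$. The opening state is $\mathbf e_1$ with constant probability, and the same evolution from that state proves (6).

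For the $j$-th busy period, let $\mathcal F_j$ be the event that it has a jam in its first $m$ slots. Let $\mathcal A_j\subset\mathcal F_j$ be the event that, in addition, one packet is present at its first jam and no packet arrives in the $\ell'$ slots starting there. On $\mathcal A_j$ the silence test raises an alarm. Both events are determined by the information on which we condition for the next busy period. By (6),

$$P(\mathcal A_j\mid\text{past})\ge\beta\,P(\mathcal F_j\mid\text{past}),\qquad\beta=c\,e^{-na(m+\ell')}.$$

Hence the successive products of $I\{\mathcal A_j^c\}(1-\beta)^{-I\{\mathcal F_j\}}$ form a supermartingale. The probability that at least $r/\beta$ of the $\mathcal F_j$ occur without an alarm is thus at most $e^{-r}$.

By Lemma 4(iii), on $\mathcal G$ and with the counting test passed, a busy period has at most $r^{21}$ jams. Lemma 2 applies with $N=r^{22}/\beta$. Since $a\le2\lambda$, we may take $C_*=4n(1/c_1+1/\mu)$. ∎

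*B. Codebook Jammers in Light Traffic*

*Theorem 7:* Fix $n$ and $p$ with $n\hat p^{\,n-1}>1$. For all small enough $\alpha$,

$$T^{na/(na+b)}\preceq L^{\rm cb}_Y(T)\preceq T^{na/b}.$$

Both exponents equal $(1+O(\lambda))\,n\lambda/b$.

**Proof:** By (5), the silence test with $\ell'=\lceil(\ln T+2\ln\ln T)/b\rceil$ is valid. Let $u$ be the position of the first one in an episode. Step 1 of Theorem 5, with $q=0$, gives $P(Q(u)=\mathbf e_1)\ge c$. If user 1 then transmits and no packet arrives for $\ell'$ slots, the local system triggers the test. This has probability at least $ce^{-na\ell'}\succeq T^{-na/b}$. Lemmas 2 and 5 give the upper bound.

For the lower bound, take $\alpha\le1/2$ so small that $a<c_1$ and $na<b$. We repeat the proof of Theorem 1 with $na$ in place of $\nu$, also in $\theta$ and $g_0$. The only new step is a relabelling before case 2 of $\Phi$.

In that case, run the block's system with slot $t$ jammed. Suppose that it empties before any user other than $i$ has an arrival, and that the next arrival slot $s<t+g_0$ brings a packet to $i$ alone. Then exchange the bits of $i$ and the least other user, from slot $s$ until the system next empties. If this extends beyond the block, declare a failure and leave the block unchanged. Such a failure has probability $O(e^{-cr})$.

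The exchange alters neither $Y$ nor the final state. It preserves the probability of a string and is at most two-to-one. So applying $\Phi$ after it gives $f_g\le2ne^{bg}/p$.

Let $t+\tau$ be the first slot after $t$ in which queue $i$ would be empty if user $i$ stayed alone. After the exchange, $G\ge g$ requires two things of the original bits: no other user has an arrival in $[t,t+g)$, and user $i$ has none in $[t+\tau,t+g)$. For $g\le g_0$, case 2 with $G\ge g$ therefore has probability at most

$$e^{-nag}\,E\big[e^{a\tau}I\{\text{case 2}\}\big]\le Ce^{-nag},$$

by Lemma 1(b) and $a<c_1$. This replaces the bound $e^{-\nu g}$, and the rest of the proof is unchanged. ∎

## VI. CONCLUSION

We studied the jamming channel of [1] against an administrator who knows the system parameters and tests the channel record. When he reads headers, codebook jammers obey the square-root law, up to logarithmic factors, exactly when $(1-\lambda)^{n-1}\le1-p$. Under condition (3), their optimal exponent is $\theta$. Light traffic leaves much spare capacity for jamming, but the exponent of a carrier-sensing jammer tends to zero with the load. Collision detection restores the square root, because it tells Alice when a second user is backlogged.

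We have not determined the exact exponent when $\nu<b$ and (3) fails. In light traffic, we have found it only to first order without headers, and only up to a constant factor for carrier-sensing jammers.

## APPENDIX

**Proof of Lemma 1:** (a) Suppose that $Q(t)\le Q'(t)$, $A(t)\le A'(t)$ and $X_t\le X'_t$. The order could fail in coordinate $i$ only if $Q_i(t)=Q_i'(t)>0$ and user $i$ delivers in the primed system alone. But if $i$ delivers in the primed system, it also transmits alone and unjammed in the other.

(b) A nonempty queue is served with probability at least $\mu>\lambda$. So $\gamma=(1-\mu+\mu/z)(1-\lambda+\lambda z)<1$ for $z$ slightly above $1$, and this gives the drift inequality. The sublevel sets of $V$ are finite, and the state $0$ is reachable from every state. Under these conditions, the hitting time $\tau_0$ of $0$ satisfies $E_Q\,e^{c_1\tau_0}\le CV(Q)$ for some $c_1>0$ [11, Ch. 15]. Markov's inequality completes (b).

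(c) The drift inequality gives $\sup_tEV(Q(t))\le C$. Apply (b) at the first of the $w$ slots.

The drift inequality for $\alpha=1/2$ remains valid at smaller loads. By (a), so do the tail bounds. ∎

**Proof of Lemma 3:** Compute $\tilde F_t$ in the same way as $F_t$, but from a system started empty at slot $\max\{1,t-r\}$. By Lemma 1(a) and (c), $P(\tilde F_t\ne F_t)\le Ce^{-c_1r}$. So we may replace $F_t$ by $\tilde F_t$ for all $t\le2T$, at a cost of $o(1)$ in probability and in the means.

Within each residue class modulo $r+1$, the $\tilde F_t$ are independent. By Bernstein's inequality, the sum over one class in $I$ is within $C\ln T\,(1+\sum_{t\in I}EF_t)^{1/2}$ of its mean, except with probability $T^{-4}$. Take a union bound over intervals and classes. The lemma follows because $(r+1)\ln T=o(r^2)$. ∎
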